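# Distributed Augmented Lagrangian Algorithms: Overshoot at the Worst Node

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how far a single node can move away from the solution while a distributed augmented Lagrangian method converges on an $N$-node network. Existing rates allow the initial error to be amplified by a factor $\sqrt N$. In the usual parameter range, we show that the worst-case factor is $\Theta((\log N)^{1/4})$ for quadratic costs. For general strongly convex costs with bounded Hessian it is $O(N^{1/4})$, and it can grow as a positive power of $N$. In contrast, the time-averaged error of every node is bounded independently of the network. With one Jacobi step per dual update, this last property holds exactly when the dual step-size is at most the strong convexity constant.

**Index Terms—** distributed optimization, augmented Lagrangian, overshoot, maximum principle, consensus.

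## I. Introduction

Linear convergence of distributed augmented Lagrangian (AL) methods and their relatives is well established, e.g., [1]–[5]. The proofs control a sum of squared errors over the network, but each node acts on its own estimate. Passing from the sum to one node costs a factor $\sqrt N$, which appears explicitly in the theorems of Jakovetić, Moura, and Xavier [1]. Thus, even if the starting point and all local minimizers are within distance $D$ of the solution, these results allow a node to reach distance $\sqrt N D$ before it converges. For plain averaging, the maximum principle excludes any such overshoot.

In this paper, we ask whether the overshoot occurs for the two algorithms of [1], and how large it can be. Our main contribution is to show that it does occur, already in dimension two, and that its size depends on the class of costs. For quadratic costs, the worst case over $N$-node networks is $\Theta((\log N)^{1/4})$. For general costs it is $O(N^{1/4})$, and it is $\Omega(N^{c_0})$, for some $c_0>0$, once the condition number exceeds an absolute constant. The upper bounds rest on a maximum principle that holds for time averages of the squared error, although it fails for the iterates themselves.

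We now relate these results to earlier work. References [1], [2] give the node-wise bound just mentioned, while [3]–[5] give Euclidean rates for related methods. Closest to our question, reference [6] evaluates the worst node's error for EXTRA numerically. It observes that the available theory yields only a squared-error bound linear in $N$, and finds sublinear growth in its computations. Reference [7] gives node-wise guarantees for dual averaging, with bounded subgradients and diminishing step-sizes. Amplification of errors in large networks is also studied in control, as string stability [8] and scale fragility [9]. We are not aware of an earlier $o(\sqrt N)$ overshoot bound for the methods considered here, or of matching lower bounds.

Several ingredients come from elsewhere. The flow of Section VI and its conjugate-function energy are those of Lu and Tang [10]. Inequality (11) is of Zames–Falb type [11]. Subsection V-D adapts the idea behind the $L^p$ analyticity of Markov semigroups [12]. Dispersion as a cause of maximum-norm growth is classical for difference schemes [13], and our nonlinear example is similar in spirit to the counterexamples for parabolic systems in [14].

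Section II gives the model and Section III the algorithms. Section IV states and interprets the results. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

Our notation is as follows: $|\cdot|$ is the Euclidean norm on $\mathbb R^d$; $\|\cdot\|$ is the Euclidean norm of a vector stacked over the nodes; $N\times N$ matrices act blockwise on stacked vectors; $t_+=\max\{t,0\}$; and $\phi^*$ is the convex conjugate of $\phi$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $h_{\min},h_{\max},\alpha,\rho,\beta$ below, and not on the network, the dimension, the iteration index, or the number of inner iterations. Auxiliary symbols may be reused in different subsections.

## II. Problem model

Subsection II-A specifies the network, and Subsection II-B the costs and the scale of the error.

### A. Communication model

**Assumption 1** The graph is connected and undirected. Its weight matrix $W$ is symmetric, stochastic, and positive definite. For $i\ne j$, $W_{ij}>0$ exactly when $\{i,j\}$ is an edge.

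Let $\mathcal L=I-W$, so that $0\preceq\mathcal L\preceq I$, and let $\lambda_2$ be its second smallest eigenvalue.

### B. Optimization model

The nodes seek the minimizer $x^\star$ of $\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is private to node $i$.

**Assumption 2** Each $f_i$ is twice continuously differentiable, and $h_{\min}I\preceq\nabla^2f_i\preceq h_{\max}I$, with $h_{\min}>0$.

Both assumptions hold throughout. Write $h=h_{\min}$ and $\gamma=h_{\max}/h$. All nodes start from the same point $x_1(0)$, and we set
$$D=\max\Big\{|x_1(0)-x^\star|,\ \max_i|\nabla f_i(x^\star)|/h\Big\}.$$
This is the node-wise counterpart of the scale in [1], which uses the root mean square of the $|\nabla f_i(x^\star)|$. Taking the maximum excludes the trivial overshoot caused by one node with outlying data.

## III. Algorithms

We recall the algorithms of [1]. Their parameters are a dual step-size $\alpha>0$, a penalty $\rho>0$, and a number $\tau\ge1$ of inner iterations. The dual variables start from $\eta(0)=0$. Outer iteration $k$ sets $x(k,0)=x(k)$, performs the inner steps $s=0,\dots,\tau-1$, and ends with
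$$x(k+1)=x(k,\tau),\qquad \eta(k+1)=\eta(k)+\alpha\mathcal Lx(k+1).$$
With nonlinear Jacobi (NJ) updates, the inner step is
$$x_i(k,s+1)=\arg\min_y\Big\{f_i(y)+\big(\eta_i(k)-\rho[Wx(k,s)]_i\big)^\top y+\tfrac\rho2|y|^2\Big\}.$$
With gradient updates and $0<\beta\le1/(h_{\max}+\rho)$, it is
$$x_i(k,s+1)=x_i(k,s)-\beta\big(\nabla f_i(x_i(k,s))+\eta_i(k)+\rho[\mathcal Lx(k,s)]_i\big).$$

Let $\theta=\rho/(\rho+h)$ for NJ updates and $\theta=1-\beta h$ for gradient updates. Put $\xi=\theta^\tau$ and $\kappa=(h_{\max}+\rho)/h$. Reference [1] proves linear convergence when
$$\alpha\le h,\qquad \xi<\lambda_2/(3\kappa).\tag{1}$$
We use either of two conditions that do not involve the network.

**(A)** Either variant is used, and
$$\frac{2\alpha\xi}{1-\xi}+\frac{(\alpha-\rho)_+^2}{\alpha}<h,\qquad \frac{2\sqrt\kappa\,\xi}{1-\xi}+\frac{\alpha}{2(h+\rho)}<1.$$

**(B)** NJ updates are used, $\tau=1$, and $\alpha<h$.

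Subsection V-F shows that (1) implies (A) whenever $\alpha\le\rho$, and also for NJ updates whenever $\tau\ge2$.

## IV. Overshoot bounds

Fix $h_{\min}$, $h_{\max}$, and the algorithm parameters. Let $\Phi(N)$ be the supremum of
$$\sup_{k\ge0}\max_i\frac{|x_i(k)-x^\star|}{D}$$
over networks with at most $N$ nodes, weights, dimensions, costs, and starting points with $D>0$. Let $\Phi_{\rm q}(N)$ be the same supremum restricted to quadratic costs. We take $N\ge2$.

**Theorem 1 (Time averages)**

(a) Under (A) or (B), for every node $i$ and every $K\ge0$,
$$\frac1{K+1}\sum_{k=0}^K|x_i(k)-x^\star|^2\le CD^2.\tag{2}$$

(b) For NJ updates with $\tau=1$ and $\alpha\le h$, (2) holds with $C=25(h/\alpha)^2$. If also $d=1$, then $|x_i(k)-x^\star|\le3(h/\alpha)D$ for all $i,k$.

**Theorem 2 (Quadratic costs)** Under (A) or (B), if $\gamma>1$, then
$$c(\log N)^{1/4}\le\Phi_{\rm q}(N)\le C(\log N)^{1/4}.$$

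**Theorem 3 (General costs)** Under (A) or (B), $\Phi(N)\le CN^{1/4}$. Further, there are absolute constants $\gamma_0$ and $c_0>0$ such that $\Phi(N)\ge cN^{c_0}$ whenever $\gamma\ge\gamma_0$.

**Theorem 4 (Step-size threshold)** Consider NJ updates with $\tau=1$ and $\alpha>h$. For every sufficiently large $N$, there is a network with at most $N$ nodes and scalar costs $f_i(x)=\frac h2(x-a_i)^2$ for which the left side of (2) is at least $N^cD^2>0$, for some $i$ and $K$.

Four comments are in order. First, large errors are brief: by (2), a node is farther than $MD$ from $x^\star$ during at most a fraction $C/M^2$ of any initial time window.

Second, the lower bounds in Theorems 2 and 3 use only trees and $d=2$, and the same instance works for every $\tau$. Hence they also hold when $\tau$ is chosen to satisfy (1). Solving the inner problems more accurately does not remove the overshoot.

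Third, quadratic costs are far from the worst case. They give polylogarithmic growth, while other costs with the same Hessian bounds give polynomial growth.

Fourth, for NJ updates with $\tau=1$, Theorems 1(b) and 4 give the restriction $\alpha\le h_{\min}$ of [1] an exact meaning. For every $\rho$, it is necessary and sufficient for (2) to hold on all networks.

## V. Proofs of the upper bounds

### A. Centered variables and the inner loop

Translate $x^\star$ to $0$, set $p_i=-\eta_i-\nabla f_i(x^\star)$, and subtract from $f_i$ its tangent at $x^\star$. Then $f_i(0)=0$, $\nabla f_i(0)=0$, $|x_i(0)|\le D$, and $|p_i(0)|\le hD$. Let $F(x)=\sum_if_i(x_i)$ and
$$e(k)=-\mathcal Lx(k),\qquad \Gamma_i(k)=\sum_jW_{ij}|x_i(k)-x_j(k)|^2\ \ge|e_i(k)|^2.$$
Writing $|x|^2$ for the vector with entries $|x_j|^2$, we have
$$2x_i^\top e_i=-[\mathcal L|x|^2]_i-\Gamma_i.\tag{3}$$
The dual update is $p(k)=p(k-1)+\alpha e(k)$; for $k=0$, this defines $p(-1)$. Introduce the residuals
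$$r(k,s)=\nabla F(x(k,s))+\rho\mathcal Lx(k,s)-p(k),$$
$$r(k)=\nabla F(x(k))-\rho e(k)-p(k-1).\tag{4}$$
Then $r(k,0)=r(k)-\alpha e(k)$ and $r(k,\tau)=r(k+1)$.

For NJ updates, $r(k,s+1)=\rho W(x(k,s)-x(k,s+1))$, and strong convexity gives $|x_i(k,s+1)-x_i(k,s)|\le|r_i(k,s)|/(h+\rho)$. For gradient updates,
$$r_i(k,s+1)=\big((1-\beta\rho)I-\beta\bar H_i\big)r_i(k,s)+\beta\rho[Wr(k,s)]_i,$$
where $\bar H_i$ is an averaged Hessian, so the first matrix has norm at most $\theta-\beta\rho$. Take $\nu=1$ in the first case and $\nu=\beta\rho/\theta\le1$ in the second. Jensen's inequality gives, entrywise,
$$|r(k,s+1)|^2\le\theta^2(I-\nu\mathcal L)|r(k,s)|^2.\tag{5}$$
In particular, $\|r(k+1)\|\le\xi\|r(k,0)\|$.

### B. A local energy inequality

**Lemma 1** Under (A) or (B), every trajectory of the centered recursion, with arbitrary $x(0)$ and $p(0)$, admits nonnegative numbers $E_i(k),Z_i(k),R_i(k)$ such that
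$$E_i(k+1)-E_i(k)+[\mathcal LZ(k)]_i+cR_i(k)\le0,\tag{6}$$
and, at each $k$,
$$R_i\ge\Gamma_i+|r_i|^2,\qquad \tfrac\alpha2|x_i|^2\le Z_i\le C(E_i+R_i),\qquad E_i\le C(|x_i|^2+|e_i|^2+|r_i|^2).\tag{7}$$

*Proof.* We omit $i$ and $k$, and mark values at $k+1$ by $+$.

*Case (A).* Let $\tau_0$ be the least $\tau$ satisfying (A). Choose $\theta_1\in(\theta,1)$ so that (A) holds with $\xi_1=\theta_1^{\tau_0}$ in place of $\xi$. Put $\zeta=(\theta/\theta_1)^2$ and $Y=\sum_{s=0}^{\tau-1}\theta_1^{2(\tau-s)}|r(k,s)|^2$. Multiplying (5) by $\theta_1^{2(\tau-s-1)}$ and summing over $s$ gives
$$|r^+|^2+(1-\zeta)Y+\zeta\nu\mathcal LY\le\xi_1^2|r-\alpha e|^2\le\xi_1|r|^2+\frac{\xi_1^2\alpha^2}{1-\xi_1}\Gamma.\tag{8}$$
The map $\nabla f^*$ is monotone and $1/h$-Lipschitz. Hence, by (4),
$$\begin{aligned}f^*(p(k))-f^*(p(k-1))&=\int_0^\alpha e^\top\nabla f^*\big(\nabla f(x)-r+(s-\rho)e\big)\,ds\\&\le\alpha x^\top e+\frac\alpha h|r||e|+\frac{(\alpha-\rho)_+^2}{2h}|e|^2.\end{aligned}\tag{9}$$
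With $m=1/(2h\xi_1)$, define
$$E=f^*(p(k-1))+m|r|^2,\qquad Z=\tfrac\alpha2|x|^2+m\zeta\nu Y,\qquad R=\Gamma+|r|^2+Y.$$
Add $m$ times (8) to (9) and use (3). With $\sigma=\xi_1/(1-\xi_1)$, we obtain
$$E^+-E+\mathcal LZ+m(1-\zeta)Y+\frac1{2h}\Big[\frac{|r|^2}\sigma-2\alpha|r|\sqrt\Gamma+\big(\alpha h-(\alpha-\rho)_+^2-\sigma\alpha^2\big)\Gamma\Big]\le0.$$
By the first inequality in (A), the bracket is positive definite in $(|r|,\sqrt\Gamma)$. This proves (6). The bounds (7) follow from (4) and $|p|^2/(2h_{\max})\le f^*(p)\le|p|^2/(2h)$.

*Case (B).* Put $g=f-\frac\alpha2|\cdot|^2$, $\vartheta=\rho/(\rho+\alpha)$, and
$$v=x+e,\qquad b=e+r/\rho,\qquad u=p(k-1)-\alpha x=\nabla g(x)-\rho b.$$
The NJ step reads $\nabla f(x^+)+\rho(x^+-v)=p(k)=u+\alpha v$. Therefore
$$\nabla g(x^+)-u=(\rho+\alpha)(v-x^+),\qquad u^+=\vartheta u+(1-\vartheta)\nabla g(x^+),\tag{10}$$
and $b^+=v-x^+$. Using convexity of $g^*$ twice,
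$$g^*(u^+)-g^*(u)\le(1-\vartheta)(x^+)^\top(\nabla g(x^+)-u)=\tfrac\alpha2\big(|v|^2-|x^+|^2-|v-x^+|^2\big).\tag{11}$$
Define
$$E=g^*(u)+\tfrac\alpha2|x|^2+\tfrac\alpha4|b|^2,\qquad Z=\tfrac\alpha2|x|^2,\qquad R=\Gamma+|r|^2.$$
By (3) and (11),
$$E^+-E+\mathcal LZ+\tfrac\alpha2(\Gamma-|e|^2)+\tfrac\alpha4(|b|^2+|b^+|^2)\le0.$$
Now $g$ is $(h-\alpha)$-strongly convex and $\nabla g(x^+)-\nabla g(x)=(\rho+\alpha)b^+-\rho b$. Hence both $e=b^++x^+-x$ and $r=\rho(b-e)$ have norm at most $C(|b|+|b^+|)$. This proves (6), and (7) follows from $0\le g^*(u)\le|u|^2/(2(h-\alpha))$. ∎

For the actual initialization, $e(0)=0$ and $E_i(0)\le CD^2$. Summing (6) over nodes shows that all the sequences in Lemma 1 are bounded, and that
$$\sum_{k\ge0}\sum_iR_i(k)\le CND^2.\tag{12}$$

### C. Proof of Theorem 1

*Part (a).* The case $K=0$ is immediate. For $K\ge1$, put $\varepsilon=1/(4K)$, $\omega_k=(1-\varepsilon)^k$, and $\langle a\rangle=\sum_{k\ge0}\omega_ka(k)$. Note that $\omega_{k-1}\ge(1+\varepsilon)\omega_k$, and that $\omega_k\ge1/2$ for $k\le2K$. Summation by parts in (6) gives
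$$[\mathcal L\langle Z\rangle]_i+\varepsilon\langle E_i\rangle+c\langle R_i\rangle\le2E_i(0).$$
By (7),
$$[\mathcal L\langle Z\rangle]_i+c\varepsilon\langle Z_i\rangle+c\langle\Gamma_i\rangle\le CD^2.\tag{13}$$
At a node maximizing $\langle Z_i\rangle$, the first term is nonnegative. Thus $\max_i\langle Z_i\rangle\le CKD^2$, which implies (2).

*Part (b).* Relations (10) hold also for $\alpha=h$. They remain true with $u,v$ replaced by
$$\hat u(k)=u(k)-\vartheta^ku(0),\qquad \hat v(k)=v(k)+\vartheta^ku(0)/(\rho+\alpha).$$
Each $\hat u_i(k)$ is a convex combination of $0$ and $\nabla g_i(x_i(1)),\dots,\nabla g_i(x_i(k))$. So $g_i^*(\hat u_i(k))$ is finite, and (11) applies. Since $g_i^*\ge0=g_i^*(\hat u_i(0))$,
$$\sum_{k=1}^{n+1}|x_i(k)|^2\le\sum_{k=0}^n|\hat v_i(k)|^2.$$
With $B=2hD/\alpha$, we have $|\hat v_i(k)-v_i(k)|\le(1-\vartheta)\vartheta^kB$.

Let $S_n=\max_i\sum_{k\le n}|x_i(k)|^2$ and $A^2=\max_{n\le K}S_n/(n+1)$. Since $v=Wx$, Jensen's inequality gives $\sum_{k\le n}|v_i(k)|^2\le S_n$. For $n\le K$, it follows that $\sum_{k\le n}|v_i(k)|\le(n+1)A$, and then, by summation by parts, that $\sum_{k\le n}(1-\vartheta)\vartheta^k|v_i(k)|\le A$. Consequently,
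$$S_{n+1}\le S_n+D^2+2AB+B^2.$$
Thus $A^2\le D^2+2AB+B^2$, and $A\le5hD/\alpha$.

Finally, let $d=1$, and suppose that all iterates up to time $k$ lie in $[-M,M]$. Then $g_i'(-M)\le\hat u_i(k)\le g_i'(M)$. By (10) and monotonicity of $g_i'$, $|x_i(k+1)|\le M+(1-\vartheta)\vartheta^kB$. Hence all iterates are bounded by $D+B\le3hD/\alpha$. ∎

### D. Upper bound in Theorem 2

Write $x'(k)=x(k+1)-x(k)$. For $K\ge1$ and $K\le l\le2K$,
$$|x_i(K)|^2\le|x_i(l)|^2+\sum_{k=K}^{2K-1}|x_i'(k)|\big(|x_i(k)|+|x_i(k+1)|\big).$$
Average over $l$, and use (2) and the Cauchy–Schwarz inequality. For any costs and any $q\ge1$, this gives
$$\sum_{k=K}^{2K}|x_i'(k)|^2\le\frac{CqD^2}K\quad\Longrightarrow\quad|x_i(K)|\le Cq^{1/4}D.\tag{14}$$
For quadratic costs with Hessians $H_i$, we prove the hypothesis with $q=\lceil\log N\rceil$.

*Step 1: The differenced trajectory.* The centered recursion is linear, so the differences form another trajectory. Mark its quantities, including those of Lemma 1, by primes. By (2), (5), and (7), $E_i'(0)\le CD^2$. Differencing (4) gives
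$$H_ix_i'(k)=\alpha e_i(k+1)+(\rho-\alpha)e_i'(k)+r_i'(k).$$
Take the inner product with $x_i'(k)$ and use (7). For a constant $C_1>0$,
$$E_i'(k)\le C_1x_i'(k)^\top e_i(k+1)+CR_i'(k).\tag{15}$$

Keep $\varepsilon,\omega_k$ from Subsection V-C, and let $t_k=k+k_0$, with $k_0\ge1$. Multiply the primed version of (6) by $t_k^2\omega_k$ and sum. Since $t_{k-1}^2\omega_{k-1}-t_k^2\omega_k\ge\omega_k(\varepsilon t_k^2-3t_k)$,
$$[\mathcal L\langle t^2Z'\rangle]_i+\varepsilon\langle t^2E_i'\rangle+c\langle t^2R_i'\rangle\le Ck_0^2D^2+3\langle tE_i'\rangle.$$
Insert (15). Fix the constant $k_0$ large enough that the resulting term $C\langle tR_i'\rangle$ is absorbed by half of $c\langle t^2R_i'\rangle$. By (7),
$$[\mathcal L\langle t^2Z'\rangle]_i+c\varepsilon\langle t^2Z_i'\rangle\le CD^2+3C_1S_i,\qquad S_i=\langle t_k\,x_i'(k)^\top e_i(k+1)\rangle.$$
For $\mu\in(0,1]$, put $U_i=\langle Z_i\rangle+\mu\langle t^2Z_i'\rangle$. Combining with (13),
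$$[\mathcal LU]_i+c\varepsilon U_i+c\langle\Gamma_i\rangle\le CD^2+3C_1\mu S_i.\tag{16}$$

*Step 2: Weighted summation over nodes.* Multiply (16) by $U_i^q$ and sum over $i$. For an edge $\{i,j\}$ with $U_i\ge U_j$, set
$$a(k)=x_i(k)-x_j(k),\qquad A=\langle|a|^2\rangle,\qquad G=(U_i^q-U_j^q)(U_i-U_j).$$
Through the first and third terms, this edge contributes at least $W_{ij}(G+cU_i^qA)$ to the left side. Its contribution to $\sum_iU_i^qS_i$ is $W_{ij}$ times
$$-U_j^q\langle t_k\,a'(k)^\top a(k+1)\rangle-(U_i^q-U_j^q)\langle t_k\,x_i'(k)^\top a(k+1)\rangle.$$

For the first term, use $-2a'(k)^\top a(k+1)\le|a(k)|^2-|a(k+1)|^2$, together with $a(0)=0$ and $t_k\omega_k-t_{k-1}\omega_{k-1}\le\omega_k$. Summation by parts bounds this term by $U_i^qA/2$.

For the second term, use
$$\langle t^2|x_i'|^2\rangle\le\frac{2U_i}{\alpha\mu},\qquad\langle|a(k+1)|^2\rangle\le2A,\qquad(U_i^q-U_j^q)^2U_i\le qGU_i^q.$$
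The Cauchy–Schwarz inequality bounds it by $C\sqrt{q/\mu}\,(GU_i^qA)^{1/2}$.

Thus the edge contributes at most $C(\mu+\sqrt{q\mu})W_{ij}(G+U_i^qA)$ to the right side. Taking $\mu$ to be a sufficiently small constant divided by $q$, we absorb all these contributions. What remains is
$$\varepsilon\sum_iU_i^{q+1}\le CD^2\sum_iU_i^q.$$
Hölder's inequality gives $\max_iU_i\le CN^{1/(q+1)}D^2/\varepsilon\le CKD^2$. Therefore
$$\sum_{k=K}^{2K}|x_i'(k)|^2\le\frac2{K^2}\langle t^2|x_i'|^2\rangle\le\frac{CqD^2}K,$$
and (14) completes the proof. ∎

### E. Upper bound in Theorem 3

We show that, for every $l\ge0$,
$$\sum_{k\ge l}\|x'(k)\|^2\le C\sum_iR_i(l).\tag{17}$$
By (12), some $l<K$ has $\sum_iR_i(l)\le CND^2/K$. Hence (17) and (14), with $q=N$, give the result.

Let $Q(k)=x(k)^\top\mathcal Lx(k)=\frac12\sum_i\Gamma_i(k)$. Then
$$2x'(k)^\top e(k)=Q(k)-Q(k+1)+x'(k)^\top\mathcal Lx'(k).\tag{18}$$

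*Case (A).* Put
$$y(k)=r(k+1)-r(k,0)=\alpha e(k)+r(k+1)-r(k).$$
This is the increment of $\nabla F+\rho\mathcal L$ from $x(k)$ to $x(k+1)$. Strong convexity, $\mathcal L\preceq I$, and cocoercivity give
$$x'^\top y\ge\max\big\{h\|x'\|^2,\ (h+\rho)x'^\top\mathcal Lx',\ \|y\|^2/(\kappa h)\big\}.$$
By (5), $\|r(k+1)\|\le\frac\xi{1-\xi}\|y(k)\|$. The sum $J=\sum_{k\ge l}x'(k)^\top y(k)$ is finite by (12). Substituting the expression for $y$ and using (18),
$$J\le\frac\alpha2Q(l)+\frac{\alpha J}{2(h+\rho)}+\sqrt{J/h}\,\Big(\|r(l)\|+\frac{2\xi}{1-\xi}\sqrt{\kappa hJ}\Big).$$
The second inequality in (A), with $\xi\le\xi_1$, yields $J\le C(Q(l)+\|r(l)\|^2)$. This proves (17).

*Case (B).* Subtracting consecutive NJ steps gives
$$\nabla F(x(k+2))-\nabla F(x(k+1))+\rho\big(x'(k+1)-Wx'(k)\big)=\alpha e(k+1).$$
Take the inner product with $2x'(k+1)$ and use (18). For $V(k)=\alpha Q(k+1)+\rho\|x'(k)\|^2$, we get
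$$V(k+1)+h\|x'(k+1)\|^2\le V(k).$$
Since $\|x'(l)\|\le\|r(l)-\alpha e(l)\|/(h+\rho)$, we have $V(l)\le C\sum_iR_i(l)$, and (17) follows. ∎

### F. Relation with condition (1)

Assume (1), so that $\xi<1/(3\kappa)$.

If $\alpha\le\rho$, the first inequality in (A) follows from $\xi<1/3$. With $t=\alpha/h$, we have $\kappa\ge1+t$, and the left side of the second inequality is at most $\frac{2+t}{2+3t}+\frac t{2+2t}<1$.

Now take NJ updates with $\tau\ge2$ and $\rho<\alpha$, and put $t=\rho/h<1$. Since $\xi\le\theta^2$, the first left side is at most $h\big(\frac{2t^2}{1+2t}+(1-t)^2\big)<h$. Also $3\xi<1-\theta\le1-\sqrt\xi$, so $\xi<1/5$. The second left side is then at most
$$\frac{2\sqrt{\xi/3}}{1-\xi}+\frac{1-\sqrt\xi}2\le\frac12+\sqrt\xi<1.$$

## VI. Proofs of the lower bounds

We return to the original variables and take $x(0)=0$.

### A. Reduction to a flow

Given the Laplacian $\mathcal L_0$ of a connected weighted graph, consider the flow of [10]:
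$$\frac d{dt}\nabla f_i(X_i)=-[\mathcal L_0X]_i,\qquad X_i(0)=\arg\min f_i.\tag{19}$$

**Lemma 2** Let $W=I-\varepsilon\mathcal L_0$ and fix $t>0$. For either algorithm, $x(\lfloor t/(\alpha\varepsilon)\rfloor)\to X(t)$ as $\varepsilon\to0$, uniformly in $\tau$.

*Proof.* For small $\varepsilon$, $W$ satisfies Assumption 1. We use the centered variables of Subsection V-A; here the $O(\cdot)$ constants may depend on the instance and on $t$.

Let $m_k=\|p(k)\|+\|r(k+1)\|$. By (4) and strong convexity, $\|x(k+1)\|\le m_k/h$. By (5),
$$m_{k+1}\le m_k+2\alpha\|e(k+1)\|\le(1+O(\varepsilon))m_k.$$
For $k\le t/(\alpha\varepsilon)$, it follows that $e(k)=O(\varepsilon)$, and then, by (5), that $r(k)=O(\theta^k+\varepsilon)$. Thus $x(k+1)=\nabla F^*(p(k))+O(\theta^k+\varepsilon)$. The dual update is therefore Euler's scheme for the Lipschitz equation $\dot p=-\mathcal L_0\nabla F^*(p)$, with step $\alpha\varepsilon$ and perturbations of total size $O(\varepsilon)$. Gronwall's inequality finishes the proof. ∎

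If $a=\max_i|X_i(0)|$, then $|x^\star|\le\gamma a$ and $D\le2\gamma^2a$. So it suffices to construct flows for which $|X_i(t)|/a$ is large. Our graphs are rooted trees, with costs and weights that depend only on the level. All nodes of level $n$ then have the same state $X_n$.

### B. Lower bound in Theorem 2

Let $H=\mathrm{diag}(h_{\min},h_{\max})$. Write the plane rotation by a small angle $\varphi$ as $\mathcal O=e^{\mathrm i\varphi\Sigma}$, with $\Sigma=\left(\begin{smallmatrix}0&\mathrm i\\-\mathrm i&0\end{smallmatrix}\right)$. Take a complete binary tree with unit weights and levels $-n_0,\dots,n_0$, numbered from the root. Give level $n$ a quadratic cost with Hessian $H_n=\mathcal O^nH\mathcal O^{-n}$ and minimizer $X_n(0)$, chosen below. At interior levels, (19) reads
$$H_n\dot X_n=2X_{n+1}+X_{n-1}-3X_n.\tag{20}$$

First consider (20) for all $n\in\mathbb Z$. The function $\mathcal O^ne^{\mathrm i\varphi sn+\lambda t}w$ is a solution if $(\lambda/(\mathrm i\varphi),w)$ is an eigenpair of
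$$M(s,\varphi)=H^{-1}\,\frac{2e^{\mathrm i\varphi(sI+\Sigma)}+e^{-\mathrm i\varphi(sI+\Sigma)}-3I}{\mathrm i\varphi}.$$
This matrix extends smoothly to $M(s,0)=H^{-1}(sI+\Sigma)$. Writing $H^{-1}=\mathrm{diag}(a,b)$, the latter has two distinct real eigenvalues, the larger being
$$\mu(s)=\frac{(a+b)s}2+\sqrt{\frac{(a-b)^2s^2}4+ab}.$$
Its eigenvector has nonzero first entry. Since $a\ne b$, we have $\mu''\ge c$ on $[0,1]$.

Simple eigenpairs depend smoothly on parameters. Hence, for $s\in[0,1]$ and small $\varphi\ge0$, we may take
$$\lambda=\mathrm i\varphi\mu(s)+\varphi^2\nu(s,\varphi),\qquad w=w(s,\varphi),$$
with $\nu,w$ smooth and the first entry of $w$ equal to one. Put $T=\varphi^{-2}$ and
$$X_n(t)=\mathrm{Re}\ \mathcal O^n\int_0^1e^{\mathrm i\varphi sn+(t-T)\lambda}\,w\,ds.$$
This solves (20), and $|X_0(T)|\ge1$.

At $t=0$, the integrand has real phase $\psi(s)=\varphi sn-\mu(s)/\varphi$ and amplitude $\chi=e^{-\nu}w$, which is uniformly bounded in $C^1$. Van der Corput's lemma [15, Ch. VIII, §1.2] states that, if $|\psi''|\ge m$ on $[0,1]$, then
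$$\Big|\int_0^1e^{\mathrm i\psi}\chi\,ds\Big|\le C_{\rm abs}\,m^{-1/2}\Big(|\chi(1)|+\int_0^1|\chi'|\,ds\Big),$$
with $C_{\rm abs}$ an absolute constant. With $m=c/\varphi$, we obtain $\sup_n|X_n(0)|\le CT^{-1/4}$.

Use these initial values on the finite tree. The generators of the finite and infinite systems have norm at most $6/h$ in the supremum norm. At level $0$, the two solutions have the same Taylor coefficients of every order below $n_0$. Their values at time $T$ therefore differ by at most
$$CT^{-1/4}\sum_{l\ge n_0}\frac{(6T/h)^l}{l!}.$$
This is below $1/2$ for $n_0=\lceil40T/h\rceil$ and large $T$. The tree thus amplifies its initial values by $cT^{1/4}$, and it has fewer than $2^{2n_0+1}$ nodes. Choose $T$ to be a small constant times $\log N$ and apply Lemma 2. Bounded values of $N$ are covered by $\Phi_{\rm q}\ge1$. ∎

### C. Lower bound in Theorem 3

The construction passes a step signal from the leaves to the root. Two quadratic levels make the step overshoot slightly. A third, nonquadratic level turns the overshoot into a higher step on a shorter time scale, and the process repeats.

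By rescaling costs and time, assume $h=1$. We first allow continuously differentiable, piecewise quadratic costs, and smooth them at the end. Signals take values in $\mathbb R^2$ and are extended by zero to negative times. Write $u=(1,0)^\top$, $v^{(1)}=u^\top v$, and $|v|_t=\sup_{s\le t}|v(s)|$.

A *stage* consists of a rate $\nu>0$ and a cost $f$ that is minimized at $0$ and has Hessian between $I$ and $\gamma I$. Its response $X=\mathcal Tv$ to a signal $v$ solves
$$\tfrac d{dt}\nabla f(X)=\nu(v-X),\qquad X(0)=0.$$
Given stages $(\nu_n,f_n)$, $n=1,\dots,m$, form a complete $B$-ary tree with leaves at level $0$ and root at level $m$. The leaves have cost $f_0(x)=\frac12|x-u|^2$. A node at level $n\ge1$ has cost $f_n$ and is joined to each child with weight $\nu_n/B$.

**Lemma 3** Every stage satisfies $|\mathcal Tv-\mathcal T\tilde v|_t\le\gamma|v-\tilde v|_t$. Further, let $B\ge6\gamma^2$, let $X$ be the flow for $m$ stages, and let $\tilde X$ be the flow after appending a stage with response $\mathcal T$. Whatever the rates,
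$$|\tilde X_{m+1}-\mathcal TX_m|_t\le(6\gamma^3/B)\,|X_m|_t.$$

*Proof.* The map $\nabla f^*$ is $1$-Lipschitz and $1/\gamma$-strongly monotone. Consider $\dot q=\nu\big(v-\nabla f^*(q-s(t))\big)$, $q(0)=0$, with a fixed shift $s(t)$. Differentiating $|q-\tilde q|^2$ shows that the solutions for two inputs satisfy
$$|q-\tilde q|_t\le\gamma|v-\tilde v|_t.\tag{21}$$
This proves the first claim.

On the tree, let $q_n=\nu_n\int_0^t(X_{n-1}-X_n)$, with $q_0=q_{m+1}=0$. Then $X_n=\nabla f_n^*(q_n-q_{n+1}/B)$. Define $\tilde q_n$ likewise for the larger tree, and put $d_n=|q_n-\tilde q_n|_t$. By (21),
$$d_n\le\gamma(d_{n-1}+d_n/B+d_{n+1}/B),\qquad1\le n\le m.$$
Starting from $d_0=0$, induction gives $d_n\le2\gamma d_{n+1}/B$. Also $d_{m+1}\le\gamma|\tilde X_m|_t$, by (21). Therefore $|\tilde X_m-X_m|_t\le(3\gamma^2/B)|\tilde X_m|_t$, and hence $|\tilde X_m-X_m|_t\le(6\gamma^2/B)|X_m|_t$. Since $\tilde X_{m+1}=\mathcal T\tilde X_m$, the second claim follows. ∎

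Let $\delta>0$. We say that $v$ has an *$M$-step with tolerance $\epsilon$* if, after a shift and a positive rescaling of time,
$$|v(t)-a(t)-M\psi(t)u|\le\epsilon M\qquad\text{for all }t\le7,$$
where:

- $a$ is $\delta M$-Lipschitz, is constant for $t\ge0$, and satisfies $|a(t)|\le M$ and $a^{(1)}(t)\le a^{(1)}(0)$;
- $0\le\psi\le1$, with $\psi=0$ for $t<0$ and $\psi=1$ for $t\ge\delta$.

**Lemma 4** There are absolute constants $\chi>0$, $\delta\in(0,1/6)$, and $\gamma_0$ such that the following holds for $\gamma=\gamma_0$. If $v$ has an $M$-step with tolerance $\delta$, then there are three stages for which $\mathcal T_3\mathcal T_2\mathcal T_1v$ has an $\tilde M$-step with tolerance $\delta/2$, where $\tilde M\ge(1+2\chi)M$. Its time window ends no later than that of $v$.

*Proof.* Normalize $M=1$ and use the time scale of the given step. Undoing these normalizations changes only the rates and the threshold $\ell$ below.

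*The quadratic stages.* Let $P_1,P_2$ be the orthogonal projections onto the lines through $(\sqrt3/2,\pm1/2)$, and let $P_j^\perp=I-P_j$. For $j=1,2$, take rate $1/\delta$ and Hessian $P_j+\delta^{-1}P_j^\perp$; we will have $\gamma\ge1/\delta$. Then $\mathcal T_j$ is convolution with $\delta^{-1}e^{-t/\delta}P_j+e^{-t}P_j^\perp$, $t\ge0$.

As $\delta\to0$, the response of $\mathcal T_2\mathcal T_1$ to $\psi u$ stays bounded by $4$ and converges, uniformly on compact subsets of $(0,7]$, to
$$G(t)=\big[P_2P_1+(1-e^{-t})(P_2P_1^\perp+P_2^\perp P_1)+(1-(1+t)e^{-t})P_2^\perp P_1^\perp\big]u.$$
The $(1,1)$ entries of the three matrices are $3/8$, $3/4$, and $-1/8$. Hence
$$G^{(1)}(t)=1+(t-5)e^{-t}/8\ \ge\ 3/8.$$
Set $\chi=e^{-6}/32$, so that $G^{(1)}(6)=1+4\chi$. Let $T=28/\chi$, and let $\bar G$ be the convolution of $G$ with $T^{-1}e^{-t/T}$, both taken to vanish for $t<0$. On $[0,7]$, $|\bar G|\le\chi$, and $\bar G^{(1)}$ is strictly increasing.

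Let $w=\mathcal T_2\mathcal T_1v$, and let $z$ be its convolution with the same exponential kernel. All these kernels integrate to the identity. Their $L^1$ norms and absolute first moments are bounded by absolute constants. They therefore change $a$ by $O(\delta)$, and they keep the tolerance error $O(\delta)$. As $\delta\to0$, uniformly over admissible $v$,
$$w=a(0)+G+o(1)\ \text{ on }[5,7],\qquad z=a+\bar G+o(1)\ \text{ on }(-\infty,7].$$

Put $\ell=a^{(1)}(0)+\bar G^{(1)}(6)$. Since $v$ vanishes at early times, $a^{(1)}(0)\ge-\delta$, so $\ell>0$ for small $\delta$. Because $a^{(1)}\le a^{(1)}(0)$, the first time $t_1$ at which $z^{(1)}$ reaches $\ell$ is $6+o(1)$. Thus
$$\tilde M:=w^{(1)}(t_1)-\ell=G^{(1)}(6)-\bar G^{(1)}(6)+o(1).$$
Fix $\delta$ so small that $|t_1-6|<1/2$, $1+2\chi\le\tilde M\le2$, and $|z|\le1+2\chi$ up to time $7$. With $\delta$ fixed, $w$ and $z$ are Lipschitz up to time $7$, with an absolute constant.

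*The nonquadratic stage.* Take rate $\gamma/T$ and cost
$$f(x)=\frac\gamma2|x|^2-\frac{\gamma-1}2\big(x^{(1)}-\ell\big)_+^2.$$
Its response $X=\mathcal T_3w$ equals $z$ until $t_1$, and its second entry equals that of $z$ at all times. While $X^{(1)}\ge\ell$, we have $\dot X^{(1)}=(\gamma/T)(w^{(1)}-X^{(1)})$.

Introduce the new time $\tilde t=\sqrt\gamma\,(t-t_1)$. For large $\gamma$, the interval $0\le\tilde t\le7$ ends before $t=7$, and on it $w^{(1)}=\ell+\tilde M+O(\gamma^{-1/2})>\ell$. Hence $X^{(1)}\ge\ell$ there, and
$$X=z(t_1)+\tilde M\big(1-e^{-\sqrt\gamma\,\tilde t/T}\big)u+O(\gamma^{-1/2}).$$
Take $\tilde a=z(\min\{t,t_1\})$. It is $O(\gamma^{-1/2})$-Lipschitz in $\tilde t$, has norm at most $\tilde M$, and its first entry is largest at $\tilde t=0$. Take $\tilde\psi=1-e^{-\sqrt\gamma\,\tilde t/T}$ on $[0,\delta)$, zero before, and one after. For a sufficiently large absolute $\gamma=\gamma_0$, this is an $\tilde M$-step with tolerance $\delta/2$. ∎

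We now finish the proof. With no stages, the root signal has a $1$-step with tolerance zero. Suppose a root signal has an $M$-step with tolerance $\delta$; it is then bounded by $3M$ on its time window. Append the stages of Lemma 4. By three applications of Lemma 3, the new root signal differs from their composed response on this window by at most $C(\gamma_0)M/B$. Fix an absolute $B\ge6\gamma_0^2$ that makes this at most $\delta M/2$. The new root signal then has an $\tilde M$-step with tolerance $\delta$.

After $j\ge1$ rounds, the tree has at most $B^{3j+1}$ nodes, and its root has an $M$-step with $M\ge(1+2\chi)^j$. The root's values at normalized times $\pm1$ differ by at least $(1-3\delta)M$. So its norm reaches $M/4$ at some positive time, while all local minimizers have norm at most one.

Finally, mollify each function $(x^{(1)}-\ell)_+^2$. A sufficiently narrow mollifier preserves the minimizers and the Hessian bounds. By Gronwall's inequality, it changes the flow arbitrarily little on a finite interval. The resulting costs satisfy Assumption 2 for every $\gamma\ge\gamma_0$. Lemma 2 gives the claim with $c_0=\log(1+2\chi)/(3\log B)$. ∎

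### D. Proof of Theorem 4

Take a complete $B$-ary tree with levels $-K,\dots,K$, numbered from the root. Give each edge weight $a/B$, where $a=1-4/\sqrt B$ and $B>16$. The diagonal entries of $W$ are at least $3/\sqrt B$. The adjacency matrix has norm at most $2\sqrt B$, so $W\succ0$.

Give level $n$ the cost $\frac h2(x-\cos(n\varphi+\varphi_0))^2$. Then $|x^\star|\le1$ and $D\le2$. At interior levels, $W$ multiplies $e^{\mathrm in\varphi}$ by
$$w=1-a-a/B+ae^{\mathrm i\varphi}+(a/B)e^{-\mathrm i\varphi}.$$
Up to time $K$, level $0$ is unaffected by the boundary levels. Its state is $\mathrm{Re}(e^{\mathrm i\varphi_0}y_k)$, where $y_0=0$, $y_1=h/(\rho+h)$, and
$$(\rho+h)(y_{k+2}-y_{k+1})=\rho w(y_{k+1}-y_k)-\alpha(1-w)y_{k+1}.$$
The characteristic equation is
$$(z-1)\big((\rho+h)z-\rho w\big)+\alpha z(1-w)=0.$$
At $w=1$, its roots are $1$ and $\theta$. With $b=\alpha/h>1$, the root near one is
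$$z_1=1-b(1-w)-\frac\rho h\,b(b-1)(1-w)^2+O(|1-w|^3).$$
For $w=e^{\mathrm i\varphi}$, this gives
$$|z_1|^2=1+b(b-1)(1+2\rho/h)\varphi^2+O(\varphi^3).$$
Fix a small $\varphi>0$ for which $|z_1|>1>|z_2|$, where $z_2$ is the other root. Since $w\to e^{\mathrm i\varphi}$ as $B\to\infty$, we can fix $B$ so that these inequalities persist.

Now $y_K=y_1(z_1^K-z_2^K)/(z_1-z_2)$. A suitable $\varphi_0$ makes the error at level $0$ and time $K$ at least $|y_K|-1\ge c|z_1|^K$, for large $K$. The left side of (2) is then at least $c|z_1|^{2K}/(K+1)$. The tree has at most $B^{2K+1}$ nodes, which proves the theorem. ∎

## VII. Conclusion

We studied the error at the worst node of a network running a distributed augmented Lagrangian method. In the stated parameter ranges, its time average does not grow with the network. Its peak has exact order $(\log N)^{1/4}$ for quadratic costs. For general costs with a sufficiently large condition number, the peak lies between orders $N^{c_0}$ and $N^{1/4}$. We have not determined the optimal exponent, and our $c_0$ is very small. The peak upper bounds of Theorems 2 and 3 also leave open the boundary case $\tau=1$, $\alpha=h_{\min}$ of the NJ method.
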